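# The price of nested pits: Exact limits of TopoSort heuristics for open-pit mine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the TopoSort heuristics of Moreno, Espinoza and Goycoolea can be improved in the worst case. We assume equal item weights, nonnegative profits, and a constant capacity large enough to extract every item. On general precedence graphs, no priority rule that is linear in the profits guarantees more than an arbitrary ordering. For the Expected-Time heuristic, which follows the nested pits of the LP relaxation, we find the exact guarantee under the best tie-breaking. With 15 periods and a 10% discount rate it is 78.2% of the integer optimum, against 45.5% under the worst tie-breaking. An ordering of minimum weighted completion time comes within two periods of discounting of this limit, for all rates at once. It is also within $(1+\sqrt3)/2$ of optimal for every nonnegative, nondecreasing, concave completion cost.

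*Keywords:* Precedence Constrained Knapsack Problem, Open-pit Mining, Sidney Decomposition, Worst-case Analysis

## 1 Introduction

In the Multi-period Precedence-Constrained Knapsack Problem (MPPCKP), the blocks of a mine are assigned to periods of limited capacity, respecting precedences, so as to maximize discounted profit. Moreno, Espinoza and Goycoolea [11] (see also [3]) solve its LP relaxation by the Critical Multiplier Algorithm. They obtain feasible solutions by TopoSort heuristics, which order the items by a priority and fill the periods in that order. In their experiments the Greedy priority and that of Gershon [6] lose up to half of the LP value, while the LP-based Expected-Time priority loses at most 6%. We ask whether a better priority of Gershon's type could replace the LP, and how much a better tie-breaking could add to the Expected-Time heuristic.

The second question is about the nested pits of Lerchs and Grossmann [10], known in scheduling as the Sidney decomposition [13]. Following them is optimal for linear completion costs [13], but not under discounting. Schulz and Verschae [12] bound the loss of an *arbitrary* ordering that follows them, obtaining the factor 2 for concave costs. Fokkink, Lidbetter and Végh [5] obtain the same factor from a different decomposition. Without precedences, nested pits reduce to Smith's rule, which was analyzed exactly for concave or convex costs by Stiller and Wiese [14] and by Höhn and Jacobs [8]. Carrasco, Fuentes and Moreno [2] give a guarantee for discounted profit by solving a time-aggregated integer program. We know of no earlier tight bound for the *best* ordering that follows the nested pits under precedences.

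Formally, let $G=(\mathcal V,\mathcal A)$ be an acyclic digraph on $n$ items with weights $q_v>0$ and profits $p_v\ge0$. A set is *closed* if it contains all predecessors of its items. All orderings are topological, and $C_v(\sigma)$ is the total weight of the items up to and including $v$ in the ordering $\sigma$. There are $T\ge2$ periods, and profit in period $t$ is multiplied by $\alpha^{t-1}$, where $0<\alpha<1$.

An instance is *standard* if $q\equiv1$, every period has the same integer capacity $c$, and $n\le cT$. An ordering then has value
$$z(\sigma)=\sum_v p_v\,\alpha^{\lceil C_v(\sigma)/c\rceil-1}.$$
The integer optimum is $\mathrm{OPT}=\max_\sigma z(\sigma)$, because listing a feasible solution by period and appending the omitted items delays no item.

Let $\lambda_1>\dots>\lambda_h\ge0$ be the critical multipliers of [11]. These are the values of $\lambda$ at which the largest closed maximizer of $p(S)-\lambda q(S)$ changes. The corresponding maximizers are the *nested pits* $P_1\subset\dots\subset P_h=\mathcal V$. Set $P_0=\emptyset$, and call $B_k=P_k\setminus P_{k-1}$ a *shell*. Both $P_{k-1}$ and $P_k$ are maximizers at $\lambda_k$, and $P_{k-1}\cup(S\cap B_k)$ is closed whenever $S$ is. Hence
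$$p(B_k)=\lambda_kq(B_k),\qquad p(S\cap B_k)\le\lambda_k\,q(S\cap B_k)\quad\text{for closed }S.\tag{1}$$
An ordering is *nested* if it lists $B_1,\dots,B_h$ one after another.

In a standard instance, the LP solution of [11] extracts $B_k$ uniformly over the tonnage interval $(|P_{k-1}|,|P_k|]$. The expected time of an item of $B_k$ is the average of $\lceil s/c\rceil$ over that interval. It is nondecreasing in $k$, and two shells tie only if both lie in the same period. Therefore *the schedules that the Expected-Time heuristic can return are exactly those of the nested orderings*.

Section 2 shows that linear priorities guarantee only the trivial ratio $\alpha^{T-1}$. Section 3 contains the main result, the exact guarantee of the best nested ordering. Section 4 gives a tie-breaking that does not depend on $\alpha$ and nearly attains it. Section 5 evaluates the bounds.

## 2 Priorities without the LP relaxation: Linear rules

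A *linear rule* consists of a matrix $M\in\mathbb R^{\mathcal V\times\mathcal V}$ and a fixed tie-breaking order. Both may depend on everything except $p$. The rule sets $w=Mp$ and repeatedly lists the available item of largest $w$. The Greedy heuristic uses the identity matrix, and Gershon's uses the reachability matrix of $G$.

Every ordering of a standard instance has $z\ge\alpha^{T-1}\mathrm{OPT}$. We show that no linear rule improves on this, even on instances where the Expected-Time heuristic is almost optimal.

**Theorem 2.1** *For every $T\ge2$ and $\varepsilon>0$ there are a graph $G$ and a capacity $c$, with $n\le cT$ unit-weight items, such that every linear rule has a nonzero profit vector $p\ge0$ for which:*

*(i) every nested ordering extracts at least $(1-\varepsilon)p(\mathcal V)$ in period 1;*

*(ii) the rule extracts at most $\varepsilon p(\mathcal V)$ before period $T$.*

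**Proof.** Let $s=5T$ and $\eta=1/(2T)$. Choose positive integers $g$, $K$, $m$, in this order, with
$$(1-\eta/2)^g\le\varepsilon/3,\qquad (4g/\eta)\sqrt{s/K}\le\varepsilon/3,\qquad m\ge3K/\varepsilon,$$
and let $\Delta=mg$. Create $s\Delta$ groups of $R$ *waste* items each, so that there are $N=s\Delta R$ waste items. For every set $u$ of $\Delta$ groups, create an *ore* item, also called $u$, that requires all items of these groups. Let $c=\lceil n/T\rceil$. The number of ore items does not depend on $R$. So for a large multiple $R$ of $2T$,
$$(T-1)c\le(1-3\eta/2)N,\qquad 2\Delta R+m\le c/2 .$$

The profits are random. Draw a uniform set $A$ of $\Delta-g$ groups. Given $A$, draw independent uniform sets $E_1,\dots,E_m$ of $g$ groups outside $A$, and let $u_j=A\cup E_j$. Independently, draw uniform ore items $y_1,\dots,y_K$ and fair bits $\xi_1,\dots,\xi_K$. Writing $e_u$ for a unit vector, set
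$$p=\sum_{j=1}^m e_{u_j}+\sum_{k=1}^K\xi_ke_{y_k}.$$

Property (i) holds for every outcome. The smallest closed set $S$ containing all $u_j$ has at most $c/2$ items, and the profit outside it is at most $K$. Let $P_k$ be the first pit with more than $c$ items. Optimality of $P_k$ at $\lambda_k$ gives $\lambda_kc/2\le p(P_k)-p(S)\le K$. Optimality of $P_{k-1}$ then gives $p(P_{k-1})\ge p(S)-\lambda_k|S|\ge p(S)-K$. A nested ordering extracts $P_{k-1}$ in period 1, and so misses at most $2K\le\varepsilon p(\mathcal V)$.

For (ii), fix $j$ and let $p'=p-e_{u_j}$. Waste items are available from the start, so the rule lists them by priority. Let $Z$ be the last $\eta N$ waste items under $p'$. Given $A$, the set $Z$ is independent of $E_j$.

Draw $E_j$ one group at a time, and let $v_i$ be a uniform item of its $i$-th group. Given $A$, $p'$ and the earlier draws, $v_i$ is uniform among the waste items outside at most $\Delta$ groups. It therefore lies in $Z$ with probability at least $\eta-1/s\ge\eta/2$. Thus, except with probability $\varepsilon/3$, some $v_i$ lies in $Z$.

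Next we show that passing from $p'$ to $p$ hardly moves $v=v_i$. Let $v'$ be an independent uniform waste item, condition on $v$ and $v'$, and put $f(u)=M_{vu}-M_{v'u}$. By symmetry, $u_j$ is uniform among the ore items that require $v$. Each $y_k$ requires $v$ with probability $1/s$, and in that case has the same distribution as $u_j$. Let $K'$ be the number of such $y_k$, and let $J$ count those among them with $|f(y_k)|\ge|f(u_j)|$. By exchangeability, given $K'$, the variable $J$ stochastically dominates the uniform distribution on $\{0,\dots,K'\}$.

Now condition on everything except the bits. The relative order of $v$ and $v'$ differs under $p$ and $p'$ only if $\sum_k\xi_kf(y_k)$ lies in a fixed half-open interval of length $|f(u_j)|>0$. By Erdős' form of the Littlewood–Offord lemma [4], a sum with $J$ coefficients at least this large in absolute value does so with probability at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Since $\mathbb E[1/(K'+1)]\le s/K$, the unconditional probability is at most
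$$\mathbb E\,(J+1)^{-1/2}\le2\,\mathbb E\,(K'+1)^{-1/2}\le2\sqrt{s/K}.$$
By Markov's inequality and a union bound over $i$, except with probability $\varepsilon/3$, no $v_i$ changes its relative order with more than $\eta N/2$ waste items.

Outside these two exceptional events, some $v_i$ is preceded under $p$ by at least $(1-3\eta/2)N\ge(T-1)c$ items. Since $u_j$ requires $v_i$, it falls in period $T$. The expected profit before period $T$ is therefore at most $2\varepsilon m/3+K\le\varepsilon m$. As $p(\mathcal V)\ge m$, some outcome satisfies (ii). □

## 3 Priorities from the LP relaxation: Nested orderings

Let $\delta_T=\alpha^{T-1}-\alpha^T$, and $\delta_L=0$ for $L<T$. We prove in this section that the exact guarantee of the best nested ordering is
$$\rho(T,\alpha)=\min_{1\le m\le L\le T}\ \frac{m\alpha^m+\sum_{t=m+1}^{L}\alpha^t+\delta_L}{\sum_{t=0}^{L-m-1}\alpha^t+m\alpha^{L-1}},\tag{2}$$
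where $m$ and $L$ are integers. The argument has two steps. First we show that precedences do not affect the worst case, whatever the discount function. Then we solve the remaining problem for discrete periods.

### 3.1 Removing the precedences

In this subsection the weights $q>0$ are arbitrary. For each $k$ with $\lambda_k>0$, define $p^k_v=p_v/\lambda_j$ for $v\in B_j$ with $j\le k$, and $p^k_v=0$ outside $P_k$. With $\lambda_{h+1}=0$,
$$p=\sum_{k:\lambda_k>0}(\lambda_k-\lambda_{k+1})\,p^k.\tag{3}$$
It thus suffices to compare orderings under each $p^k$.

For a sequence $a=(a_1,\dots,a_r)$ of positive lengths and a function $\varphi$, write
$$\mathrm{val}_\varphi(a)=\sum_j a_j\,\varphi(a_1+\dots+a_j).$$
The *shell sort* of an ordering $\pi$ lists $B_1,\dots,B_h$ in turn, each in the order given by $\pi$. It is topological because the pits are closed.

**Lemma 3.1** *Let $\sigma$ be the shell sort of $\pi$, and let $\lambda_k>0$. There are a random sequence $a$ with sum $q(P_k)$ and a rearrangement $a'$ of it such that, for every nonincreasing $\varphi$,*
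$$\sum_vp^k_v\varphi(C_v(\sigma))=\mathbb E\,\mathrm{val}_\varphi(a),\qquad\sum_vp^k_v\varphi(C_v(\pi))\le\mathbb E\,\mathrm{val}_\varphi(a').$$

**Proof.** Consider a shell of $P_k$, listed as in $\pi$. Let $s_i$ and $F_i$ be the weight and the $p^k$-profit of its first $i$ items. By (1), $F_i\le s_i$, with equality at the last item. Cut the list after item $i$, independently, with probability
$$y_i=\frac{F_i-F_{i-1}}{s_i-F_{i-1}}\in[0,1].$$
There is always a cut after the last item. Give the last item of each resulting piece a new profit equal to the weight of the piece, and give the other items profit zero.

Let $X_i$ be the new profit of the first $i$ items. Then $X_i=s_i$ if there is a cut after item $i$, and $X_i=X_{i-1}$ otherwise. By induction,
$$\mathbb EX_i=y_is_i+(1-y_i)F_{i-1}=F_i.$$
So the expected new profit of every item $v$ is $p^k_v$.

Do this in every shell of $P_k$. Let $a$ list the weights of the pieces in the order of $\sigma$. Let $a'$ list them in the order in which $\pi$ finishes them. The pieces are consecutive in $\sigma$, so under the new profits $\sigma$ has value $\mathrm{val}_\varphi(a)$. In $\pi$, the last item of a piece comes after all pieces finished earlier, so $\pi$ has value at most $\mathrm{val}_\varphi(a')$. Taking expectations proves the lemma. □

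The random cuts give an explicit decomposition into extreme points of a set of monotone functions; see [15] for the general theory of such sets.

### 3.2 The case without precedences

For smooth costs, the worst case of Smith's rule consists of one long job and many infinitesimal ones [8]. With discrete periods the discount function is neither convex nor concave. We show that the short jobs can then be taken to last one period each.

**Lemma 3.2** *Let $\varphi(s)=\alpha^{\lceil s\rceil-1}$. If $a$ has sum $H\le T$ and $a'$ is a rearrangement of $a$, then $\mathrm{val}_\varphi(a)\ge\rho(T,\alpha)\,\mathrm{val}_\varphi(a')$.*

**Proof.** Write $\rho=\rho(T,\alpha)$ and $W(b)=\sum_jb_j\alpha^{b_1+\dots+b_j}$.

*Integer lengths.* We first show that any two arrangements $b,b'$ of the same positive integers, with sum $L\le T$, satisfy
$$\rho\,W(b')/\alpha-W(b)\le\delta_L.\tag{4}$$
Among the pairs that maximize the left side for a given $L$, choose one with the fewest entries larger than 1. The function $x\alpha^x/(1-\alpha^x)$ is decreasing, so adjacent interchanges show that $W$ is smallest in nonincreasing order and largest in nondecreasing order. We may thus take $b$ nonincreasing and $b'$ its reverse.

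Suppose $b_2\ge2$, and let $\beta=\rho\,\alpha^{L-b_1-b_2-1}$. Splitting $b_2$ into ones, in both sequences, changes the left side of (4) by
$$(\beta-\alpha^{b_1})\Big(\sum_{t=1}^{b_2}\alpha^t-b_2\alpha^{b_2}\Big).$$
This is nonnegative if $\beta\ge\alpha^{b_1}$. Merging $b_1$ with $b_2$, in both sequences, changes it by
$$b_1\alpha^{b_1}(1-\alpha^{b_2})-\beta\,b_2\alpha^{b_2}(1-\alpha^{b_1}).$$
This is nonnegative if $\beta<\alpha^{b_1}$, because
$$b_2\alpha^{b_2}(1-\alpha^{b_1})\le b_1b_2\alpha^{b_2}(1-\alpha)\le b_1(1-\alpha^{b_2}).$$
Either case contradicts the choice of the pair. Hence $b=(m,1,\dots,1)$, and (4) follows from (2).

*Real lengths.* Write $H=N+\theta$ with $N$ an integer and $0<\theta\le1$. Lay out the pieces of $a$ on $(0,H]$, and call an interval $(t-1,t]$ a *cell*. If a piece $(s,s']$ has $e=\lceil s'\rceil-1>s$, split it at $e$. Call $(s,e]$ a *core* and $(\lfloor s\rfloor,e]$ its *window*. All other parts, including the unsplit pieces, are *dust*. Each part of dust lies in a single cell.

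The windows are disjoint. Regard each uncovered cell of $(0,N]$ as a window with an empty core. A window $(k,e]$ then has a core of length $d\in[e-k-1,\,e-k]$, and its dust lies in its first cell. Therefore
$$\mathrm{val}_\varphi(a)=\sum_{\text{windows}}\big[d\,\alpha^e+(e-k-d)\,\alpha^k\big]+\theta\alpha^N.\tag{5}$$

Split the pieces of $a'$ into the same parts, which does not lower its value. Draw a single uniform $\omega\in[0,1)$ and move every endpoint $s$ of this layout to $\lfloor s+\omega\rfloor$. Each length is rounded up or down and keeps its expectation. The total length $L$ is $N+1$ with probability $\theta$, and $N$ otherwise. Let $b'$ list the nonzero rounded lengths. Since $\lfloor s+\omega\rfloor\le\lceil s\rceil$,
$$\mathbb E\,W(b')/\alpha\ge\mathrm{val}_\varphi(a').$$

Now arrange the same rounded parts differently. Put each rounded core at the right end of its window. The nonzero parts of dust have length 1, and they exactly fill the remaining cells of $(0,L]$. Call this arrangement $b$. A window contributes $d\alpha^e+(e-k-d)\alpha^{k+1}$ to $\mathbb E\,W(b)$. Moreover $\delta_N=0$ and $\alpha^{N+1}+\delta_{N+1}\le\alpha^N$. Comparing with (5),
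$$\mathbb E\,[W(b)+\delta_L]\le\mathrm{val}_\varphi(a).$$
Taking expectations in (4), which is trivial when $L=0$, completes the proof. □

### 3.3 The exact guarantee

**Theorem 3.3** *(i) Every standard instance has a nested ordering of value at least $\rho(T,\alpha)\,\mathrm{OPT}$.*

*(ii) For every $\varepsilon>0$ there is a standard instance in which every nested ordering has value at most $(\rho(T,\alpha)+\varepsilon)\,\mathrm{OPT}$. Its graph can be taken to be a union of disjoint chains, or of disjoint 45-degree cones of a block model.*

**Proof.** For (i), take the shell sort of an optimal ordering. Apply Lemmas 3.1 and 3.2 to each $p^k$, measuring lengths in units of $c$, and sum by (3).

For (ii), let $(m,L)$ attain (2). Then $m<T$, since $m=L=T$ gives $\alpha+(1-\alpha)/T$ while $m=L=1$ gives $\alpha$. Fix a small $\eta>0$. Take disjoint components $Q_0,\dots,Q_{L-m+1}$, each with a final item that requires all its other items, and with sizes
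$$\frac{|Q_0|}{c}\in[\eta,2\eta],\qquad\frac{|Q_1|}{c}\in\Big[m-\frac\eta T,\,m\Big],\qquad\frac{|Q_i|}{c}\in\Big[1-\frac\eta T,\,1\Big]\quad(i\ge2).$$
There is one exception: if $L=T$, the last component has size in $[(1-3\eta)c,(1-2\eta)c]$. Thus $n\le cT$. For large $c$ there are chains of these sizes. There are also cones, because the volumes of cones of consecutive depths have ratio tending to 1.

Give the final item of $Q_i$ profit $(1-i\eta/T)|Q_i|$, and all other items profit zero. The shells are then $Q_0,Q_1,\dots$, in this order. A nested ordering finishes $Q_i$, for $i\ge1$, after position $(m+i-1)c$. The exceptional component is finished after position $(T-1)c$, with discount factor $\alpha^T+\delta_T$. So the value is at most $c$ times the numerator of (2), plus $2\eta c$.

Listing the components in reverse finishes the $L-m$ short ones by periods $1,\dots,L-m$, and finishes $Q_1$ by period $L$. This gives at least $(1-O(\eta))c$ times the denominator of (2). Let $\eta\to0$. □

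For comparison we record the guarantee under the worst tie-breaking. It is a discrete analogue, for profits, of the bound in [12].

**Proposition 3.4** *In a standard instance every nested ordering has value at least $\tau\,\mathrm{OPT}$, where $\tau=(T-1)\alpha^{T-1}/\sum_{t=0}^{T-2}\alpha^t$. No larger constant is valid.*

**Proof.** Write $|P_k|/c=N+\theta$ with $N$ an integer and $0<\theta\le1$. Under $p^k$, a nested ordering has value at least $c(N+\theta)\alpha^N$. By (1), the first $i$ items of any ordering have $p^k$-profit at most $\min(i,|P_k|)$. So any ordering has value at most $c(\sum_{t<N}\alpha^t+\theta\alpha^N)$. The ratio of the two bounds is 1 if $N=0$. Otherwise it is at least $N\alpha^N/\sum_{t<N}\alpha^t\ge\tau$. Now sum by (3).

For tightness, let $c=\ell^2$ and take $(T-1)\ell$ chains, each with $\ell$ items of profit 0 followed by one of profit 1. For large $\ell$ this is a standard instance with a single shell. Listing all items of profit 0 first gives $\ell(T-1)\alpha^{T-1}$. Listing the chains one by one gives $(1-o(1))\,\ell\sum_{t=0}^{T-2}\alpha^t$ as $\ell\to\infty$. □

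**Remark.** The condition $n\le cT$ cannot be dropped. If the first shell is a chain of $cT+1$ items with all its profit at the end, a nested ordering earns nothing. Waste blocks with $p_v\ge-\mu$ can be treated by adding the mining cost $\mu$ to every profit in the ultimate pit. This preserves the shells and shifts the values of all orderings equally. The guarantees then concern revenue before mining cost, among schedules that exhaust the pit at full capacity. We claim no ratio for net values in that case.

## 4 One ordering for all discount rates

The ordering in Theorem 3.3(i) is built from an optimal solution for the given $\alpha$. In this section we describe one that depends on neither $\alpha$ nor $c$. The weights $q>0$ are again arbitrary.

**Algorithm 1.** Completion-Time TopoSort

(i) Compute the shells by the Critical Multiplier Algorithm.

(ii) Order each shell so as to minimize $\sum_vp_vC_v$ within it.

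(iii) Concatenate the shells.

Step (ii) is NP-hard in general [9]. It takes polynomial time for series-parallel orders [9] and for two-dimensional orders [1]. The latter include vertical cross-sections of a mine with 45-degree slopes.

For $\varphi(s)=-s$, the quantity $\mathrm{val}_\varphi(a)$ does not depend on the arrangement of $a$. By Lemma 3.1, the output of Algorithm 1 therefore minimizes all the sums $\sum_vp^k_vC_v$ simultaneously. By (3), so does every minimizer $\sigma^*$ of $\sum_vp_vC_v$. Such a minimizer lists $P_k$ first whenever $\lambda_k>0$. Indeed, the last item of $P_k$ has positive profit by (1), so moving $P_k$ to the front would otherwise lower the $k$-th sum. This recovers Sidney's theorem [13].

The next proof uses the area interpretation of $\sum_v p_vC_v$ from [7]. It compares $\sigma^*$ and any competitor with the two extremal schedules that appear in [8].

**Theorem 4.1** *Let $q>0$ and $p\ge0$. Let $\sigma^*$ minimize $\sum_vp_vC_v$, let $\pi$ be any ordering, let $\lambda_k>0$, and put $H=q(P_k)$. There is an $a\in[0,H]$ such that, for every continuous, convex, nonincreasing $\varphi$,*
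$$\sum_vp_v^k\varphi(C_v(\sigma^*))\ge a\varphi(a)+\int_a^H\varphi,\qquad\sum_vp_v^k\varphi(C_v(\pi))\le\int_0^{H-a}\varphi+a\varphi(H).$$

**Proof.** We may assume that $\pi$ lists $P_k$ first, since this only helps it. For either ordering and $s\in[0,H]$, let $D(s)$ be $s$ minus the $p^k$-profit of the items with $C_v\le s$. By (1), $0\le D(s)\le s$ and $D(H)=0$. Also, $D(s)-s$ is nonincreasing. Integration by parts gives
$$\sum_vp^k_v\varphi(C_v)=\int_0^H\varphi-\int_0^H(-\varphi')D.\tag{6}$$

Define $a$ by $\int_0^HD_\pi=a^2/2$. Taking $\varphi(s)=-s$ in (6), the optimality of $\sigma^*$ gives $\int_0^HD_{\sigma^*}\le a^2/2$. Let $D^-(s)=s\,\mathbf 1[s<a]$ and $D^+(s)=(s-H+a)^+$. For every $\kappa\in[0,H]$,
$$\int_0^\kappa D_{\sigma^*}\le\frac{\min(a,\kappa)^2}{2}=\int_0^\kappa D^-,\qquad\int_0^\kappa D_\pi\ge\int_0^\kappa D^+ .$$
The second inequality holds because $D_\pi-D^+$ has integral zero, is nonnegative up to $H-a$, and is nonincreasing afterwards.

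The function $-\varphi'$ is nonnegative and nonincreasing, so it is a nonnegative mixture of indicators of intervals $[0,\kappa)$. Both inequalities thus remain valid with the weight $-\varphi'$ on $[0,H]$. Substituting $D^-$ and $D^+$ into (6) gives the two bounds. □

For $x>0$ define
$$\rho_\infty(x)=\inf_{0\le a\le\ell\le x,\ \ell>0}\ \frac{(1+a)e^{-a}-e^{-\ell}}{1-e^{a-\ell}+ae^{-\ell}} .$$

**Corollary 4.2** *In a standard instance, for every $\alpha$ and with $x=T\ln(1/\alpha)$,*
$$z(\sigma^*)\ \ge\ \alpha\,\rho_\infty(x)\,\mathrm{OPT}\ \ge\ \alpha^2\rho(T,\alpha)\,\mathrm{OPT}.$$

**Proof.** Apply Theorem 4.1 with $\varphi(s)=\alpha^{s/c}$, sum by (3), and use
$$\alpha^{s/c}\le\alpha^{\lceil s/c\rceil-1}\le\alpha^{s/c-1}.$$
This gives the first inequality. For the second, apply Lemma 3.2 to one long piece followed by many equal short ones, and to the reverse arrangement. As the short pieces shrink, the same two estimates give $\rho(T,\alpha)\le\rho_\infty(x)/\alpha$. □

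Together with Theorem 3.3(ii), this shows that $\rho(T,\alpha)\to\rho_\infty(x)$ when the periods shrink with $x$ fixed. In that limit Algorithm 1 attains the best guarantee possible for a nested ordering.

For small $x$, the denominator in $\rho_\infty$ is $\ell+O(\ell^2)$ and exceeds the numerator by $a^2(\ell-a)/2+O(\ell^4)$. Hence
$$\rho_\infty(x)=1-\tfrac{2}{27}x^2+O(x^3).$$
The corresponding limit of $\tau$ is $x/(e^x-1)=1-x/2+O(x^2)$. So, with short periods, the whole first-order loss of the Expected-Time heuristic comes from its ties.

**Corollary 4.3** *Let $q>0$ and $p\ge0$, with arbitrary precedences. For every nonnegative, nondecreasing, concave $f$ and every ordering $\pi$,*
$$\sum_vp_vf(C_v(\sigma^*))\le\frac{1+\sqrt3}{2}\sum_vp_vf(C_v(\pi)).$$

**Proof.** At finitely many points, $f$ agrees with a nonnegative combination of a constant and functions $\min(s,\kappa)$. By (3), it suffices to treat one such function and one $p^k$. Scale so that $H=1$. As $\pi$ may be assumed to list $P_k$ first, we may take $0<\kappa\le1$. Theorem 4.1 with $\varphi=-f$ bounds the ratio by
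$$\frac{2\kappa-\kappa^2+\min(a,\kappa)^2}{2\kappa-\kappa^2+\big((\kappa+a-1)^+\big)^2}.$$
Lowering $a$ to $\kappa$ cannot decrease this, so assume $a\le\kappa$. If $\kappa\le1-a$, then $a\le1/2$ and the ratio is at most $2/(2-a)\le4/3$. If $\kappa\ge1-a$, the ratio equals
$$1+\frac{(1-\kappa)(2a-1+\kappa)}{2a\kappa+(1-a)^2},$$
which is nonincreasing in $\kappa$ on this range. It remains to check $\kappa=a$, where the ratio is $2/(3a+1/a-2)\le(1+\sqrt3)/2$. □

The constant is tight, since Stiller and Wiese [14] showed that it is the exact ratio of Smith's rule without precedences. Corollary 4.3 extends their theorem to all precedence graphs. For series-parallel and two-dimensional orders it gives a polynomial-time $1.367$-approximation that works for all such $f$ at once. The best earlier factor we know for general concave costs on these classes is 2 [5,12].

## 5 Numerical Results

The following table evaluates the guarantees for standard instances at the 10% discount rate used in [11], that is, $\alpha=1/1.1$. Entries are fractions of the integer optimum. The column for Algorithm 1 is the lower bound of Corollary 4.2. The other columns are exact worst-case ratios, rounded to three digits.

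| $T$ | Best linear rule | Expected-Time, worst ties | Algorithm 1 | Expected-Time, best ties |
|---|---|---|---|---|
| 5 | 0.683 | 0.784 | ≥ 0.893 | 0.903 |
| 10 | 0.424 | 0.603 | ≥ 0.844 | 0.860 |
| 15 | 0.263 | 0.455 | ≥ 0.765 | 0.782 |

For the 15-year horizon of [11], the minimum in (2) is attained at $L=15$ and $m=11$. Optimizing inside the shells raises the guarantee from 45.5% to 78.2%. A method that guarantees more must sometimes leave the order of the critical multipliers. In particular, no tie-breaking can turn the 6% gap observed in [11] into a worst-case bound.

## References

[1] Ambühl, C. and M. Mastrolilli, *Single machine precedence constrained scheduling is a vertex cover problem*, Algorithmica **53** (2009), pp. 488–503.

[2] Carrasco, R. A., D. Fuentes and E. Moreno, *Approximation algorithm for resource-constrained project scheduling problems with net present value objective*, arXiv:2209.02029 (2022).

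[3] Chicoisne, R., D. Espinoza, M. Goycoolea, E. Moreno and E. Rubio, *A new algorithm for the open-pit mine production scheduling problem*, Operations Research **60** (2012), pp. 517–528.

[4] Erdős, P., *On a lemma of Littlewood and Offord*, Bulletin of the American Mathematical Society **51** (1945), pp. 898–902.

[5] Fokkink, R., T. Lidbetter and L. A. Végh, *On submodular search and machine scheduling*, Mathematics of Operations Research **44** (2019), pp. 1431–1449.

[6] Gershon, M., *Heuristic approaches for mine planning and production scheduling*, Int. Journal of Mining and Geological Engineering **5** (1987), pp. 1–13.

[7] Goemans, M. X. and D. P. Williamson, *Two-dimensional Gantt charts and a scheduling algorithm of Lawler*, SIAM Journal on Discrete Mathematics **13** (2000), pp. 281–294.

[8] Höhn, W. and T. Jacobs, *On the performance of Smith's rule in single-machine scheduling with nonlinear cost*, ACM Transactions on Algorithms **11** (2015), article 25.

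[9] Lawler, E. L., *Sequencing jobs to minimize total weighted completion time subject to precedence constraints*, Annals of Discrete Mathematics **2** (1978), pp. 75–90.

[10] Lerchs, H. and I. F. Grossmann, *Optimum design of open-pit mines*, Transactions CIM **68** (1965), pp. 17–24.

[11] Moreno, E., D. Espinoza and M. Goycoolea, *Large-scale multi-period precedence constrained knapsack problem: A mining application*, Electronic Notes in Discrete Mathematics **36** (2010), pp. 407–414.

[12] Schulz, A. S. and J. Verschae, *Min-sum scheduling under precedence constraints*, in: *Proceedings of ESA 2016*, LIPIcs **57** (2016).

[13] Sidney, J. B., *Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs*, Operations Research **23** (1975), pp. 283–298.

[14] Stiller, S. and A. Wiese, *Increasing speed scheduling and flow scheduling*, in: *Proceedings of ISAAC 2010* (2010), pp. 279–290.

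[15] Yang, K. H. and A. K. Zentefis, *Monotone function intervals: Theory and applications*, American Economic Review **114** (2024), pp. 2239–2270.
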